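\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=2.9cm,right=2.9cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\vs}{v_{\mathrm{str}}}
\newcommand{\vr}{v_{\mathrm{rob}}}
\newcommand{\vp}{v_{\mathrm{pri}}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Top-$k$ Voting Profiles Admitting All Candidates\\ as Knockout Winners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A commission selects one of $N=2^n$ candidates through a knockout tournament, deciding each match by majority. De Baets and De Santis constructed a commission of $4n-3$ voters with complete preference lists under which every candidate wins for some bracket, and proposed to study voters who rank only their top $k$ candidates. We study the least number of such voters. If no two candidates may be tied, this number is $\big(\frac{2\sqrt2}{3}+o(1)\big)N^{3/2}/(k\sqrt{k-1})$ for $2\le k=o(N)$. In particular, with $4n-3$ voters the lists can be cut to length $(1+o(1))N/(18n^2)^{1/3}$, and no further. If ties are broken by a fixed priority order, the number is $(1+o(1))\frac Nk\lceil \frac{n}{k-1}\rceil$ for $2\le k\le N/n^8$. If the chosen candidate has to win however ties are broken, we find the number up to a constant factor in the latter range, and asymptotically when, in addition, $k/n$ tends to $0$ or to $\infty$. For $k=2$ and $n\ge3$ it is then exactly $n2^n$.
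\end{abstract}

\section{Introduction}

We consider $N=2^n$ \emph{candidates} who take part in a knockout tournament. The organizers choose the initial order of the candidates, called the \emph{bracket}, and this choice can decide who wins. The problem of finding a bracket that favors a given candidate has been widely studied, see, e.g.,~\cite{Aziz,W2010,Vu}. In several random models of the match results, every candidate can be made the winner with high probability~\cite{KSV,MS,W2010}.

In the setting of De Baets and De Santis~\cite{DD}, matches are decided by the majority of a commission. Every voter has a \emph{preference list} of the candidates, and these lists form the \emph{voting profile}. Any pattern of match results arises from some profile~\cite{EM,McGarvey,Stearns}, so the issue is the number of voters. It is shown in~\cite{DD} that, for $n\ge3$, there is a profile of $4n-3$ voters under which every candidate wins for a suitable bracket. A related question for two-round elections is treated in~\cite{DDM}.

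Each of these $4n-3$ voters has to rank all $2^n$ candidates. In their conclusion, De Baets and De Santis observe that this is unrealistic for large $n$, and they propose the case in which a voter lists only her top $k$ candidates. Such truncated lists have been studied in connection with campaigning~\cite{BFLR}, the approximation of voting rules~\cite{ABL,BS}, and the number of different winners that instant runoff voting can produce~\cite{TUK}. We use the usual convention: a listed candidate is preferred to an unlisted one, and a voter abstains between two unlisted candidates. Abstentions can cause ties, so there are two questions.
\begin{itemize}
\item[\bf Q1] How many voters with top-$k$ lists are needed to make every candidate a possible winner if, as in~\cite{DD}, no two candidates are tied?
\item[\bf Q2] How does the answer change when ties are allowed?
\end{itemize}
We know of no earlier results on these questions. For $k=2$, one voter for each pair of candidates can reproduce the majority graph of~\cite{DD}, which gives the bound $\binom N2$.

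The answer to \textbf{Q1}, for $2\le k=o(N)$, is
\[
\Big(\frac{2\sqrt2}{3}+o(1)\Big)\frac{N^{3/2}}{k\sqrt{k-1}}
\]
(Theorem~\ref{strict}). The lower bound holds for every profile without ties. Thus, asymptotically, making all candidates possible winners requires no more voters than avoiding ties does. It follows that the shortest lists with which $4n-3$ voters suffice, without ties, have length $(1+o(1))N/(18n^2)^{1/3}$ (Corollary~\ref{short}).

For \textbf{Q2} we assume $2\le k\le N/n^8$. If ties are broken by a fixed priority order, the answer is $(1+o(1))\frac Nk\lceil\frac n{k-1}\rceil$. If the chosen candidate must win however ties are broken, the answer has the same order of magnitude, and it is asymptotically twice as large when $k/n\to0$ or $k/n\to\infty$ (Theorem~\ref{ties}). For $k=2$ and every $n\geq3$, the latter number is exactly $n2^n$ (Theorem~\ref{two}).

The main difficulty lies in the upper bound for \textbf{Q1}. To avoid ties cheaply, the candidates have to appear on widely different numbers of lists. The majority graph is then close to a linear order, and a candidate can beat a more frequently listed one only by sharing many lists with that opponent. For small $k$, a rarely listed candidate can afford few such wins. Our construction has two steps. We first find a set of at most $N^{1/5}$ candidates through which anyone can be led to victory, and in which each member needs at most $40$ wins against more frequently listed opponents. We then generate these results at negligible cost, and remove the ties among all other candidates by means of covering designs.

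Section~\ref{notation} fixes the notation, and Section~\ref{lower} contains the lower bounds. The majority graphs are constructed in Section~\ref{graphs} and the voting profile without ties in Section~\ref{profile}. Section~\ref{sec:ties} deals with \textbf{Q2}, and Section~\ref{conc} lists the cases that remain open.

\section{Notations and definitions}\label{notation}

Throughout, $n\ge3$, $N=2^n$ and $2\le k\le N$. The set of candidates is $V=[N]=\{1,\dots,N\}$. In asymptotic statements, $n\to\infty$ and $k=k(n)$ is any sequence satisfying the stated restrictions.

\begin{definition}
A \emph{top-$k$ list} is a sequence of $k$ distinct candidates. A \emph{top-$k$ profile} $R$ is a finite family of such lists, with repetitions allowed, and its \emph{size} $\#R$ is the number of lists. In a match between $a$ and $b$, a list votes for the one that appears first in it, and abstains if it contains neither.
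\end{definition}

The \emph{degree} $d(a)$ of a candidate $a$ is the number of lists containing $a$. Let $p(a,b)$ be the number of lists that contain both $a$ and $b$, with $a$ before $b$. The \emph{margin} of $a$ over $b$, i.e., the number of votes for $a$ minus the number of votes for $b$, is
\begin{equation}\label{margin}
\mu(a,b)=d(a)-d(b)+p(a,b)-p(b,a)\,.
\end{equation}
Moreover,
\begin{equation}\label{size}
\#R=\frac1k\sum_{a\in V}d(a)\,.
\end{equation}
The \emph{majority graph} of $R$ has an arrow $(a,b)$ whenever $\mu(a,b)>0$. Distinct candidates with $\mu(a,b)=0$ are \emph{tied}, and $R$ is \emph{strict} if no two candidates are tied.

A bracket places the candidates on the positions $0,1,\dots,N-1$. In round $j+1$, for each multiple $u$ of $2^{j+1}$, the survivor of the positions $[u,u+2^j)$ plays the survivor of the positions $[u+2^j,u+2^{j+1})$.

Let $G$ be a directed graph on $V$ with at most one arrow between any two candidates. We say that $a$ \emph{beats} $b$ if $(a,b)$ is an arrow. We say that $G$ \emph{admits all candidates} if every candidate has a bracket under which it wins the tournament, whatever the results of the matches between candidates not joined by an arrow. In that case each candidate beats at least $n$ others, as is seen by deciding all its undetermined matches against it.

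\begin{definition}
We consider the least size of a top-$k$ profile of each of the following kinds (the least size is $\infty$ if there is no such profile).
\begin{itemize}
\item $\vs(n,k)$: the profile is strict and its majority graph admits all candidates.
\item $\vr(n,k)$: the majority graph admits all candidates. Thus ties may occur, but the victory is robust to the way they are broken.
\item $\vp(n,k)$: the majority graph admits all candidates after each tie has been replaced by an arrow, according to a fixed linear \emph{priority order} on $V$.
\end{itemize}
\end{definition}

By renaming the candidates, $\vp$ does not depend on the priority order. Clearly $\vp\le\vr\le\vs$. Finally, we put
\[
D=\sqrt{\frac{2N}{k-1}}\,,\qquad\text{so that}\qquad \frac23\cdot\frac{ND}{k}=\frac{2\sqrt2}{3}\cdot\frac{N^{3/2}}{k\sqrt{k-1}}\,.
\]

\section{Lower bounds}\label{lower}

All three bounds rest on one observation: by~\eqref{margin}, two candidates that share no list are compared by their degrees alone.

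\begin{theorem}\label{lb}
Let $n\ge3$ and $2\le k\le N$.
\begin{itemize}
\item[(i)] Every strict top-$k$ profile has size at least $\frac Nk\big(\frac23D-2\big)$.
\item[(ii)] $\vp(n,k)\ge\frac Nk\big\lceil\frac{n}{k-1}\big\rceil$.
\item[(iii)] $\vr(n,k)\ge\frac Nk\max\big\{2,\big\lceil\frac{2n}{k-1}\big\rceil\big\}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Any two candidates of the same degree must share a list. Hence at most $(k-1)j+1\le(k-1)(j+1)$ candidates have degree $j$, and at most $(k-1)(j+2)^2/2$ have degree at most $j$. The $i$-th smallest degree is therefore at least $\sqrt{2i/(k-1)}-2$. Since $\sum_{i\le N}\sqrt i\ge\frac23N^{3/2}$, the claim follows from~\eqref{size}.

For the other two parts, let $\delta$ be the minimum degree and $L$ the set of candidates of degree $\delta$. By~\eqref{size}, it suffices to bound $\delta$ from below.

(ii) The member of $L$ with the lowest priority loses to every candidate with whom it shares no list. It beats at least $n$ candidates, so $(k-1)\delta\ge n$.

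(iii) Let $c(a,b)$ be the number of lists containing both $a$ and $b$. If $a\in L$ beats $b$, then~\eqref{margin} gives
\begin{equation}\label{cost}
c(a,b)\ge p(a,b)\ge d(b)-\delta+1\,.
\end{equation}
Consider the sum
\[
\sum_{a\in L}\sum_{b\ne a}c(a,b)=|L|(k-1)\delta\,.
\]
An arrow from $a\in L$ to $b\notin L$ contributes at least $2$, by~\eqref{cost}. An arrow inside $L$ also contributes at least $2$, since its pair is counted twice. At least $n|L|$ arrows start in $L$, and so $(k-1)\delta\ge2n$.

It remains to exclude $\delta=1$. In that case, by~\eqref{cost}, a member of $L$ can beat only members of $L$ that follow it in its unique list. The last member of $L$ in such a list beats nobody, a contradiction.
\end{proof}

\section{Construction of majority graphs}\label{graphs}

We describe a bracket by a binomial tree, as in~\cite{W2010}. The nodes of the tree $T_n$ are the positions $0,\dots,N-1$. The root $0$ has \emph{rank} $\rk(0)=n$, and for $u>0$ the rank $\rk(u)$ is the largest $j$ such that $2^j$ divides $u$. The children of $u$ are the nodes $u+2^j$ with $0\le j<\rk(u)$, and $u+2^j$ has rank $j$. The \emph{depth} of $u$ is the number of ones in its binary expansion. The subtree of $u$ is the interval $[u,u+2^{\rk(u)})$, which we call the \emph{block} of $u$.

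A candidate who beats all others in a block wins that block, however it is arranged. For this reason only a small part of the tree has to be planned.

\begin{definition}
A \emph{skeleton} is a set $S$ of nodes that contains all nodes of depth at most $2$, contains the parent of each of its nonzero nodes, and contains either all or none of the children of each of its nodes. A node of $S$ of positive rank with no child in $S$ is a \emph{host}.
\end{definition}

Let $S$ be a skeleton with hosts $u_1,\dots,u_s$, where $s\ge2$. To every node $u\in S$ of depth at least $2$ we assign two candidates $u^0$ and $u^1$, all these candidates being distinct. For $i\in\{0,1\}$, let $K_i$ be the set of all candidates $u^i$, and let $Z_i\subseteq K_i$ consist of those for which $u$ has depth $2$. The candidates $u_j^i$ are also called hosts.

\begin{lemma}\label{skeleton}
A graph $G$ admits all candidates if it satisfies the following conditions.
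\begin{itemize}
\item[(a)] If $u\in S$ has depth at least $2$ and $w\in S$ is a child of $u$, then $u^i$ beats $w^i$ for $i=0,1$.
\item[(b)] Every host in $K_i$ beats every candidate outside $K_i$ that is not a host. Moreover, each host beats its successor in the cyclic sequence
\begin{equation}\label{cycle}
u_1^0,\ u_1^1,\ u_2^0,\ u_2^1,\ \dots,\ u_s^0,\ u_s^1\,.
\end{equation}
\item[(c)] For every $x\in V$ there are $i\in\{0,1\}$ and a set $Y$ of $n$ candidates such that $\{x\}\cup Y$ is disjoint from $K_i$, the candidate $x$ beats all of $Y$, and each member of $Y$ beats all of $Z_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $x$, take $i$ and $Y$ from (c). Put $x$ on position $0$, the members of $Y$ on the $n$ nodes of depth $1$, and $u^i$ on $u$ for each $u\in S$ of depth at least $2$. Every position still free lies in the block of a host. For each $j$, put the successor of $u_j^i$ in~\eqref{cycle} on position $u_j+1$, unless it has been placed already. Now all of $K_i$ and all hosts have been placed. Fill the other positions arbitrarily.

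We claim that the occupant of each $u\in S$ wins the block of $u$. This is trivial for rank $0$. If $u$ is a host, then its occupant beats everyone else in the block, by (b). Otherwise all children of $u$ belong to $S$. By induction on the rank, the successive opponents of the occupant of $u$ are the occupants of these children, and it beats them by (a) or (c). For $u=0$, the claim says that $x$ wins the tournament.
\end{proof}

We now choose the skeleton that will be used for strict profiles. Fix an integer $m\ge1$. Call an edge from a node $u$ to its child $w$ a \emph{step} if
\[
u\text{ has depth at least }2,\qquad \rk(w)\ge1,\qquad \rk(u)-\rk(w)\le40\,.
\]
The \emph{level} of a node is the number of steps on the path from the root to it. Let $S$ consist of the root and all children of nodes of level less than $m$. This is a skeleton, and its hosts are its nodes of level $m$. There are at least two hosts if $n\ge m+4$.

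Give $u^0$ and $u^1$ the level of $u$. We call the pairs $(u^i,w^i)$ steps whenever the edge from $u$ to $w$ is a step. Take two further disjoint sets $Y_0,Y_1$ of $n$ candidates each, and give them level $0$. The \emph{core} is
\[
K=K_0\cup K_1\cup Y_0\cup Y_1\,.
\]
We define a graph $G_K$ on $K$, with an arrow between any two candidates. Between different levels, the candidate of higher level wins, except that for each step $(u^i,w^i)$ the winner is $u^i$. Each level consists of one or three linearly ordered \emph{parts}, and inside a part the earlier candidate wins. In every part, parents come before their children.
\begin{itemize}
\item Each of the levels $1,\dots,m-1$ is a single part.
\item Level $0$ has three parts. The first is $Y_1$. The second consists of the members of $K_1$ of level $0$. The third consists of $Y_0$, followed by the members of $K_0$ of level~$0$.
\item Level $m$ has the three parts $(u_1^0)$, $(u_1^1,u_2^0,\dots,u_s^0)$ and $(u_s^1)$.
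\end{itemize}
In levels $0$ and $m$, all of the first part beats all of the second, the second beats the third, and the third beats the first.

\begin{theorem}\label{core}
For fixed $m$ and all large $n$, we have $|K|\le N^{1/5}$. Moreover, let $G$ be a graph on $V$ that induces $G_K$ on $K$, and in which every candidate outside $K$ beats all of level $0$ and is beaten by all of level $m$. Then $G$ admits all candidates.
\end{theorem}

\begin{proof}
Consider the path from the root to a node of $S$. Apart from its first two edges, it has at most $m$ steps and at most one edge that ends in rank $0$. Every other edge lowers the rank by more than $40$. Hence all nodes of $S$ have depth at most $t=\lfloor n/40\rfloor+m+3$, and
\[
|S|\le\sum_{j\le t}\binom nj\le\Big(\frac{en}{t}\Big)^t=N^{\frac1{40}\log_2(40e)+o(1)}\,.
\]
Since $\frac1{40}\log_2(40e)<0.17$ and $|K|\le2|S|+2n$, the first claim follows.

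Conditions (a) and (b) of Lemma~\ref{skeleton} hold by construction. For (c), note that $Y_i$ beats $Z_i$ for $i=0,1$. There are four cases.
\begin{itemize}
\item If $x$ is in the first part of level $0$, take $i=0$ and let $Y$ consist of $n$ members of the second part. This is possible because $|Z_1|=\binom n2\ge n$.
\item If $x$ is in the second part, take $i=0$ and $Y=Y_0$.
\item If $x$ is in the third part, take $i=1$ and $Y=Y_1$.
\item Any other $x$ beats both $Y_0$ and $Y_1$. Take $i$ with $x\notin K_i$, and $Y=Y_i$. \qedhere
\end{itemize}
\end{proof}

\section{Construction of the voting profile}\label{profile}

By~\eqref{margin}, we need exact control of all degrees, while each list must have exactly $k$ entries. The first lemma provides this.

\begin{lemma}\label{fill}
Let $W$ be a finite set, let $H\ge1$, and let $f:W\to\{0,\dots,H\}$ satisfy $\sum_af(a)=kv$ for an integer $v$. Let $A_1,\dots,A_b\subseteq W$ have size at most $k$, and suppose that each $a$ lies in at most $f(a)$ of them. If $v\ge b+H$, then there are $k$-element sets $A_1',\dots,A_v'\subseteq W$ such that $A_j\subseteq A_j'$ for $j\le b$ and each $a$ lies in exactly $f(a)$ of the sets $A_j'$.
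\end{lemma}

\begin{proof}
The \emph{demand} of $a$ is $f(a)$ minus the number of current sets containing $a$. As long as some $A_j$ has fewer than $k$ elements, the total demand exceeds $k(v-b)\ge kH$. Then more than $k$ elements have positive demand, and we add one of them that is not in $A_j$ to $A_j$.

When all $b$ sets are full, the total demand is $k(v-b)$. Form a sequence in which each element is repeated consecutively as often as its demand, and deal this sequence cyclically into $v-b$ new sets. Since no demand exceeds $H\le v-b$, no set receives an element twice.
\end{proof}

A \emph{piece} is a sequence of at most $k$ distinct candidates, and a \emph{packing} is a family of pairwise disjoint pieces. For a family $\cP$ of pieces, with repetitions allowed, let $p_\cP(a,b)$ count the pieces that contain $a$ before $b$. The next lemma glues pieces together by the cancellation used in~\cite[Lemma~2]{DD}, which goes back to~\cite{EM,McGarvey}.

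\begin{lemma}\label{mirror}
Let $\cP$ be a union of $\rho$ packings, and let $\ell$ be the total length of its pieces. Let $H\geq1$ and $h:V\to\{0,\dots,H\}$ be such that each $a$ lies in at most $h(a)$ pieces. Suppose that $\sum_ah(a)$ is a multiple of $k$ and is at least $2\ell+k(\rho+H)$. Then there is a top-$k$ profile in which, for all $a\ne b$,
\[
d(a)=2h(a)\,,\qquad p(a,b)-p(b,a)=2\big(p_\cP(a,b)-p_\cP(b,a)\big)\,.
\]
\end{lemma}

\begin{proof}
Run through the pieces of each packing and collect them in bundles of total length at most $k$, opening a new bundle only when the next piece does not fit. Two consecutive bundles of a packing have total length greater than $k$, so there are at most $2\ell/k+\rho$ bundles altogether. Apply Lemma~\ref{fill} to the bundles, with $f=h$.

Regard each added candidate as a piece of length one. Each of the resulting sets is then a disjoint union of pieces $P_1,\dots,P_t$. Replace it by the two concatenated lists $(P_1,P_2,\dots,P_t)$ and $(P_t,\dots,P_2,P_1)$. Two candidates in the same piece have the same order in both lists, and two candidates in different pieces have opposite orders.
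\end{proof}

We also need covering designs that are asymptotically optimal uniformly in $k$. The lemma below combines standard tools; see~\cite{GKP} for coverings from finite geometries. We use Wilson's theorem~\cite{Wilson}: for fixed $k\ge2$ and every sufficiently large $\nu\equiv1\pmod{k(k-1)}$, a set of $\nu$ elements has a family of $k$-element subsets in which every pair is contained exactly once.

\begin{lemma}\label{cover}
For every $\eta>0$ there is an integer $t_0$ such that the following holds for all integers $k\ge2$ and $t\ge t_0$. In any set of at most $(k-1)t$ elements, all pairs can be covered by at most $(1+\eta)(k-1)t^2/k$ subsets of size at most $k$, with no element lying in more than $(1+\eta)t$ of them.
\end{lemma}

\begin{proof}
We may enlarge the set and delete the extra elements afterwards. Let $q$ be the least prime with $q\ge t$, so that $q/t\to1$ as $t\to\infty$. On the set $[k]\times\mathbb Z_q$, take the $q^2$ lines
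\[
\{(j,\alpha+\beta j):j\in[k]\}\,,\qquad\alpha,\beta\in\mathbb Z_q\,.
\]
Each element lies on $q$ lines, and two elements whose first coordinates differ modulo $q$ lie on a common line. The remaining pairs lie within at most $\min\{k,q\}$ disjoint groups, each of size at most $q\lceil k/q\rceil\le k+q$.

Since $\lfloor k/2\rfloor\ge k/3$, each group can be cut into at most $3q/k+4$ segments of size at most $\lfloor k/2\rfloor$. Add all unions of one or two segments of the same group. Now every pair is covered, each element lies in at most $q(1+3/k+4/q)$ sets, and the number of sets is at most
\[
q^2+\min\{k,q\}\,(3q/k+4)^2\le q^2(1+18/k+32/q)\,.
\]
This proves the lemma when $k$ and $t$ exceed constants depending on $\eta$.

For each of the finitely many other values of $k$, let $t'$ be the least multiple of $k$ with $t'\ge t$, and apply Wilson's theorem with $\nu=(k-1)t'+1$. Each element lies in $t'$ sets, and there are $\nu t'/k$ sets. Both bounds hold for large $t$.
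\end{proof}

We can now answer \textbf{Q1}.

\begin{theorem}\label{strict}
If $2\le k=o(N)$, then
\[
\vs(n,k)=\Big(\frac{2\sqrt2}{3}+o(1)\Big)\frac{N^{3/2}}{k\sqrt{k-1}}\,.
\]
\end{theorem}

\begin{proof}
Since $D\to\infty$, the lower bound follows from Theorem~\ref{lb}(i). For the upper bound, fix $0<\varepsilon<1/2$. We construct a suitable profile of size $(\frac23+\varepsilon+o(1))ND/k$. Implicit constants may depend on $\varepsilon$, and $n$ is taken large.

Let $K$ be the core of Section~\ref{graphs} with $m=\lceil200/\varepsilon\rceil$, and let $B=V\setminus K$. Put
\[
g=\lceil D/m\rceil\,,\qquad h_j=\lfloor\varepsilon D/4\rfloor+jg\quad(0\le j\le m)\,.
\]
The candidates of level $j$ will have degree $2h_j$. Note that $2h_0\le\varepsilon D/2$ and $2D\le2h_m=O(D)$. The profile is the union of two profiles $R_1$ and $R_2$.

\medskip\noindent\emph{The profile $R_1$.}
We define a family $\cP$ of pieces on $K$. First, take each step $(u^i,w^i)$ as a piece, $g+1$ times. The steps form a forest of maximum degree at most $41$, which is a union of $41$ matchings. These pieces therefore form $41(g+1)$ packings.

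Next, cut each of the $m+5$ parts of $K$ into consecutive segments of length at most $\lfloor k/2\rfloor$, using $\chi\le3|K|/k+m+5$ segments in all. The union of one or two segments of the same level is linearly ordered by $G_K$. Take each such union, in this order, as a piece, and count it as a packing on its own. There are at most $\chi^2$ of these pieces, and each candidate lies in at most $\chi$ of them. By Theorem~\ref{core},
\[
\chi^2=O\big(N^{2/5}/k^2+1\big)=o(D)\,.
\]
Thus $\cP$ is a union of $\rho=O(D)$ packings. Each candidate lies in at most
\[
41(g+1)+\chi\le\Big(\frac{41}{200}\,\varepsilon+o(1)\Big)D\le h_0
\]
pieces, and the total length of the pieces is $\ell=O(|K|D)$.

Set $h=h_j$ on level $j$. Set $h=1$ on a set $F\subseteq B$, and $h=0$ on $B\setminus F$. We choose $|F|$ as the least integer that is at least $2\ell+k(\rho+h_m)$ and makes $\sum_ah(a)$ a multiple of $k$. Such a set exists, because
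\[
|F|=O\big((|K|+k)D\big)=O\big(N^{7/10}+\sqrt{Nk}\,\big)=o(N)\,.
\]
Let $R_1$ be the profile given by Lemma~\ref{mirror}.

The majority graph of $R_1$ induces $G_K$ on $K$. Indeed, two candidates of the same level have equal degrees and share a piece, and all their common pieces order them as $G_K$ does. For a step, $\mu(u^i,w^i)=-2g+2(g+1)=2$. Any other two candidates of $K$ share no piece, so the one of higher level wins. Since no piece of $\cP$ meets $B$, we also have
\begin{equation}\label{neutral}
p(a,b)=p(b,a)\ \text{ in }R_1\text{, whenever }b\in B\,.
\end{equation}

\medskip\noindent\emph{The degrees on $B$.}
Set aside a set $C_0$ of $k$ candidates of $B$. Split the rest of $B$ into classes $C_1,\dots,C_J$, with $|C_j|=(k-1)j$ for $1\le j<J$ and $1\le|C_J|\le(k-1)J$. These classes contain $(1-o(1))N$ candidates, and $(k-1)D^2=2N$. Hence $J=(1+o(1))D$.

Call an integer \emph{free} if it exceeds $\varepsilon D$ and differs from $2h_0,\dots,2h_m$. For $1\le j\le J$, prescribe for the members of $C_j$ the degree $e_j$, the $j$-th free integer. Thus $e_j=\varepsilon D+j+O(1)$. Choose two consecutive integers $e,e+1$, both free, with $e_J<e\le e_J+2m+3$. Prescribe one of these two degrees for each member of $C_0$.

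Write $d(a)$ for the prescribed degree of $a\in B$. Let $f(a)=d(a)-2h(a)$, which is the number of appearances still missing after $R_1$. By choosing how many members of $C_0$ receive degree $e+1$, we make $\sum_{a\in B}f(a)$ a multiple of $k$, say $kv$. All prescribed degrees lie strictly between $\varepsilon D$ and $2D$, and
\begin{equation}\label{total}
\sum_{a\in B}d(a)=(1+o(1))(k-1)\Big(\frac{D^3}{3}+\frac{\varepsilon D^3}{2}\Big)=\Big(\frac23+\varepsilon+o(1)\Big)ND\,.
\end{equation}
As $|F|=o(N)$, it follows that $v=(\frac23+\varepsilon+o(1))ND/k$.

\medskip\noindent\emph{The profile $R_2$.}
For $1\le j\le J$, cover the pairs of $C_j$ by Lemma~\ref{cover}, with $\eta=\varepsilon/2$ and $t=\max\{j,t_0\}$. A member of $C_j$ lies in at most $j+(\varepsilon/2+o(1))D\le e_j-2$ of the covering sets. Add the set $C_0$. Then each $a\in B$ lies in at most $f(a)$ sets, and the number of sets is
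\[
b\le1+\Big(1+\frac\varepsilon2\Big)\frac{k-1}{k}\sum_{j=1}^J\max\{j,t_0\}^2=\Big(\frac23+\frac\varepsilon3+o(1)\Big)\frac{ND}{k}\,.
\]
Since $N/k\to\infty$, we have $v\ge b+\lceil2D\rceil$. Lemma~\ref{fill}, with $W=B$, gives $v$ subsets of $B$ of size $k$. Fix a linear order of $B$ along which the prescribed degrees do not increase, and write each of these sets as a list in this order. These lists form $R_2$.

\medskip\noindent\emph{The union of $R_1$ and $R_2$.}
Every candidate now has its prescribed degree. No list of $R_2$ meets $K$, so the majority graph still induces $G_K$ on $K$.

If $a\in K$ and $b\in B$, then $\mu(a,b)=d(a)-d(b)\ne0$, by~\eqref{neutral} and the choice of free integers. In particular, every member of $B$ beats all of level $0$ and is beaten by all of level $m$.

If $a,b\in B$ and $a$ precedes $b$ in the fixed order, then $\mu(a,b)$ equals $d(a)-d(b)\ge0$ plus the number of lists of $R_2$ containing both. When $d(a)=d(b)$, the two candidates lie in the same set $C_j$, with $0\le j\le J$, and so there is such a list. Hence $\mu(a,b)>0$.

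The profile is therefore strict, and its majority graph admits all candidates by Theorem~\ref{core}. The degrees on $K$ sum to $O(|K|D)=o(ND)$. By~\eqref{size} and~\eqref{total}, the size of the profile is $(\frac23+\varepsilon+o(1))ND/k$. As $\varepsilon$ was arbitrary, the proof is complete.
\end{proof}

In particular, we can say how much shorter the lists can be made in a commission of the size used in~\cite{DD}.

\begin{corollary}\label{short}
The least $k\ge2$ for which $\vs(n,k)\le4n-3$ is $(1+o(1))N/(18n^2)^{1/3}$.
\end{corollary}

\begin{proof}
Let $\kappa=N/(18n^2)^{1/3}$, so that $\frac{2\sqrt2}{3}(N/\kappa)^{3/2}=4n$. Fix $0<\varepsilon<1$. For $k=\lceil(1+\varepsilon)\kappa\rceil$, Theorem~\ref{strict} gives $\vs(n,k)=(4+o(1))(1+\varepsilon)^{-3/2}n$. For every $k\le(1-\varepsilon)\kappa$, Theorem~\ref{lb}(i) and $D\ge\sqrt{2N/k}$ give $\vs(n,k)\ge(4-o(1))(1-\varepsilon)^{-3/2}n$.
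\end{proof}

\section{Voting profiles with ties}\label{sec:ties}

When ties are allowed, all degrees can be kept within a constant of each other. A candidate can then afford $n$ wins against opponents of slightly larger degree, and a skeleton of bounded depth is enough.

\begin{theorem}\label{ties}
Let $2\le k\le N/n^8$ and $r=\lceil n/(k-1)\rceil$. Then:
\begin{itemize}
\item[(i)] $\vp(n,k)=(1+o(1))\,rN/k$;
\item[(ii)] $\vr(n,k)\le(2r+2+o(1))\,N/k$, and so $\vr(n,k)=\Theta(rN/k)$;
\item[(iii)] $\vr(n,k)=(2+o(1))\,\dfrac{nN}{k(k-1)}$ if $k/n\to0$;
\item[(iv)] $\vr(n,k)=(2+o(1))\,N/k$ if $k/n\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
All lower bounds follow from Theorem~\ref{lb}, and the upper bound in (iii) follows from (ii). We construct the profiles for (i) and (ii) together, with $\lambda=1$ for (i) and $\lambda=2$ for (ii). Every candidate receives a \emph{level} in $\{0,\dots,4\}$, and a candidate of level $j$ will have degree $\lambda r+j$.

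\medskip\noindent\emph{The forests.}
Let $S$ be the skeleton of all nodes of depth at most $7$. Take two disjoint forests $\Phi_0,\Phi_1$ whose vertices are candidates. Each forest has $\binom n2+n$ roots, which we regard as having depth $2$. Each vertex of depth $2,\dots,6$ has exactly $n$ children, and the vertices of depth $7$ are leaves. Together the forests have at most $4n^7$ vertices.

Choose the candidates $u^i$ in $\Phi_i$ so that depths and the parent relation are preserved. The $n$ roots of $\Phi_i$ outside $Z_i$ form a set $Y_i$. The hosts, which have depth $7$, receive level $4$. The other vertices receive levels as follows:
\[
\begin{array}{c|cccccc}
\text{depth}&2&3&4&5&6&7\\\hline
\text{level}&0&1&1&2&3&3
\end{array}
\]
We form three kinds of lists, some of which are still too short.
\begin{itemize}
\item[(L1)] For each vertex $a$ that is not a leaf, split its children into $r$ groups of size at most $k-1$. For each group, write $a$ followed by the group, with the hosts of the group first. Take this list once if $a$ has depth $3$, and $\lambda$ times otherwise.
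\item[(L2)] For each host, take once the list consisting of that host followed by its successor in~\eqref{cycle}.
\item[(L3)] For each vertex $a$, add copies of the list $(a)$ until $a$ has its prescribed degree.
\end{itemize}
For (L3) to be possible, (L1) and (L2) must not exceed the prescribed degrees. A vertex of depth $2,3,4,5,6,7$ appears in these lists at most
\[
\lambda r\,,\quad\lambda+r\,,\quad1+\lambda r\,,\quad\lambda+\lambda r\,,\quad\lambda+\lambda r\,,\quad\lambda+2
\]
times, respectively. Each of these numbers is at most the prescribed degree, since $\lambda\le2$ and $r\ge1$.

\medskip\noindent\emph{The pool.}
Let $P$, the \emph{pool}, be the set of candidates outside the forests. There are at most $4n^7(2r+4)$ lists so far. As $kr\le2n+k$, they have at most $24n^7(n+k)$ vacant places. Put $\Lambda=60n^7(n+k)$. Then $\Lambda=o(N)$, so $|P|\ge\Lambda$ for large $n$. Complete each list to length $k$ by appending members of $P$, using each member at most once. At most half of $P$ is used.

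Let $j_0=0$ if $\lambda=1$, and $j_0=2$ if $\lambda=2$. Give the members of $P$ level $j_0$, except for fewer than $k$ of them, which receive level $j_0+1$. Choose the number of exceptions so that the total number of appearances still missing on $P$ is a multiple of $k$. Each member lacks at most $H=\lambda r+j_0+1$ appearances, and the total is at least $|P|(H-1)/2\ge kH$. Lemma~\ref{fill}, with $b=0$, supplies the missing appearances by lists within $P$, which we order arbitrarily.

For $\lambda=1$ we name the candidates so that the priority order starts with $P$, continues with $Y_0\cup Y_1$, and ends with the remaining vertices in order of increasing level. Let $G$ be the majority graph, completed by the priority order if $\lambda=1$.

\medskip\noindent\emph{The conditions of Lemma~\ref{skeleton}.}
By~\eqref{margin}, a candidate beats any candidate of lower level that never precedes it in a common list. We use this fact repeatedly.

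Let $b$ be a child of $a$ in one of the forests. Their only common lists are those from (L1), in which $a$ comes first. If they have the same level, then $\mu(a,b)\ge1$. Otherwise the level of $b$ is larger by one, and $\mu(a,b)=\lambda-1$. For $\lambda=1$ this is a tie, which $a$ wins by priority. So every vertex beats its children, and (a) holds.

The only candidate that precedes a host in a list and is not itself a host is the parent of that host, which belongs to the same set $K_i$. Consecutive hosts in~\eqref{cycle} share exactly one list, the one from (L2). This gives (b).

For (c), note that every vertex of $\Phi_j$ other than a root beats all of $Z_{1-j}$, because it has positive level and shares no list with them. In each case below we take $i=1-j$.
\begin{itemize}
\item If $x\in\Phi_j$ is not a leaf, let $Y$ be the set of its children.
\item If $x$ is a leaf of $\Phi_j$, let $Y$ consist of $n$ vertices of depth $3$ in $\Phi_j$. They have lower level than $x$ and share no list with it.
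\item If $x\in P$, then at most one list containing $x$ meets the forests. Hence there is $j$ such that $x$ shares no list with any vertex of depth $2$ or $3$ in $\Phi_j$. For $\lambda=2$, let $Y$ consist of $n$ vertices of depth $3$ in $\Phi_j$; they have lower level than $x$. For $\lambda=1$, let $Y=Y_j$. Then $\mu(x,y)\ge0$ and $\mu(y,z)=0$ for all $y\in Y_j$ and $z\in Z_i$, and the priority order favors $x$ over $y$ and $y$ over $z$.
\end{itemize}
Thus $G$ admits all candidates. All but $O(n^7+k)=o(N)$ candidates have level $j_0$, so the degrees sum to $(\lambda r+j_0+o(1))N$. By~\eqref{size}, this proves (i) and (ii).

\medskip\noindent\emph{The case $k/n\to\infty$.}
Now $\lambda=2$ and $r=1$. Before using the pool, remove from it as many disjoint sets of $k$ candidates as possible while keeping $|P|\ge\Lambda$. Split each removed set into $X,X',X''$ with $|X'|=|X''|=n$, and give these three sets the levels $0,1,2$. Take the concatenated list $(X,X',X'')$ twice.

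Next, cut the union of all sets $X'$ into lists of length $k$, the last possibly shorter, and take each list once. Do the same with the union of all sets $X''$, taking each list twice. The removed candidates now have their prescribed degrees $2,3,4$. At most three of the new lists are short, and we complete them from the pool together with the lists (L1)--(L3). This still uses at most half of the pool, and the rest of the construction is unchanged.

The removed candidates share no list with the forests. So they are beaten by all hosts, and the members of $X'\cup X''$ beat all of $Z_0$. Within a removed set, $X$ beats $X'$ and $X'$ beats $X''$, each with margin $-1+2=1$. Condition (c) therefore holds with $i=0$: take $Y=X'$ for $x\in X$, take $Y=X''$ for $x\in X'$, and take $n$ vertices of depth $3$ in $\Phi_1$ for $x\in X''$. Only $O(nN/k+\Lambda)=o(N)$ candidates have positive level. Hence the degrees sum to $(2+o(1))N$, which proves (iv).
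\end{proof}

For the shortest lists, Theorem~\ref{lb}(iii) is exact. The proof is a directed form of the doubling construction familiar from minimum broadcast graphs~\cite{FHMP}.

\begin{theorem}\label{two}
For every $n\ge3$, we have $\vr(n,2)=n2^n$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{lb}(iii). For the upper bound, it suffices to find a graph $\Gamma_n$ on $2^n$ vertices that admits all candidates and has all indegrees and outdegrees equal to $n$. Indeed, take its $n2^n$ arrows as top-$2$ lists. Every candidate then has degree $2n$, so the majority graph is $\Gamma_n$ by~\eqref{margin}.

Let $\Gamma_3$ have vertex set $\mathbb Z_8$, with $a$ beating $a+1$, $a+2$ and $a+3$. Under the bracket $(0,1,2,4,3,6,5,7)$, the first round is won by $0,2,3,5$, the second by $0,3$, and the final by $0$. Translating this bracket lets any vertex win.

Given $\Gamma_n$, take two copies of it, with vertices $(a,0)$ and $(a,1)$, and a permutation $\sigma$ of its vertices without fixed points. Add the arrows from $(a,0)$ to $(a,1)$ and from $(a,1)$ to $(\sigma(a),0)$. No pair receives two arrows, and all indegrees and outdegrees increase by one. In the resulting graph $\Gamma_{n+1}$, each vertex $x$ beats some vertex $y$ of the other copy. Put the two copies in the two halves of the bracket, arranged so that $x$ and $y$ reach the final.
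\end{proof}

\section{Conclusion}\label{conc}

With truncated lists, the size of a commission that admits all candidates depends strongly on the treatment of ties. For $k=2$, for instance,
\[
\vs(n,2)\sim\tfrac{\sqrt2}{3}N^{3/2}\,,\qquad \vr(n,2)=N\log_2N\,,\qquad \vp(n,2)\sim\tfrac12N\log_2N\,.
\]
Without ties, and for $k=o(N)$, the leading term is the cost of avoiding them. With ties, and for $k\le N/n^8$, the order of magnitude is determined by the need for every candidate to beat $n$ others. The proofs of Theorem~\ref{lb} also apply to lists of length at most $k$, so allowing shorter lists does not change any of these results.

Some cases remain open. When $k$ has the same order as $n$, our bounds on $\vr(n,k)$ differ by a factor of at most $3+o(1)$, and we do not know whether Theorem~\ref{lb}(iii) is asymptotically tight there. Theorem~\ref{ties} does not cover $k>N/n^8$, and Theorem~\ref{strict} does not cover lists containing a fixed fraction of the candidates. It would also be interesting to know the expected number of voters needed when top-$k$ lists are drawn at random, as in the Poisson model of~\cite{DD}. Our constructions rely on exact degrees and do not carry over to that setting.

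\end{document}
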